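# How much can the choice of transformation save in a corrector–predictor interior-point method for linear optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the corrector–predictor interior-point algorithm (CP IPA) of Darvay, Illés, Kheirfam and Rigó with two added freedoms. The predictor step length may vary, and the function defining the algebraic equivalent transformation (AET) may be chosen from a finite family in each iteration. Each corrector starts in the τ-neighborhood defined by its own function. We prove a lower bound on the number of iterations that holds on every linear optimization problem. Compared with the untransformed method with longest steps, a fixed AET saves at most a fraction $O(\tau^2)$ of the iterations, and any rule for switching among AETs saves at most a fraction $O(\tau^{3/2})$. Both statements hold up to an additive term $O(L+1)$, where $L$ is the logarithm of the reduction of the barrier parameter. The constants do not depend on the dimension or the data. An explicit switching rule attains the lower bound up to its error term, and examples show that both exponents are sharp as $\tau\to0$.

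**Keywords** Linear optimization · Corrector–predictor methods · Algebraic equivalent transformation · Lower bounds · Curvature of the central path

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

Mizuno et al. (1993) showed that a linear optimization (LO) problem can be solved by alternating one affine-scaling predictor step with one Newton corrector step. Darvay (2003) obtained other search directions by applying a function $\psi$ to the centering equation before linearizing it. The choice $\psi(t)=t$ gives the classical direction. Darvay (2003) used $\sqrt t$, and Darvay et al. (2016) used $t-\sqrt t$.

Darvay et al. (2020) built a CP IPA on the last function. With neighborhood radius $\tau=1/4$ and a fixed predictor step, it needs $O(\sqrt n\,L)$ iterations to reduce the barrier parameter by the factor $\exp(L)$. Whole classes of AETs were later analysed by Illés et al. (2024) and Lee and Yun (2027), in the setting of complementarity problems.

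These results are worst-case upper bounds, so they do not compare two functions on a given problem. Darvay et al. (2020) raise three questions of this kind. Are IPAs with an AET more efficient than those without one? On which problems does an AET help? Can an algorithm select its function automatically?

The closest earlier work on individual problems concerns the classical direction. Sonnevend et al. (1991) and Zhao and Stoer (1993) estimated the number of iterations by a curvature integral along the central path. For a fixed problem, the suitably normalized count tends to this integral as the neighborhood shrinks, see Monteiro and Tsuchiya (2008). Neither constant-factor estimates nor this limit can distinguish one AET from another. For that we need an expansion of much higher order, with errors that are uniform in the dimension and the data. We are not aware of an earlier expansion of this type.

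In this paper we address the three questions for the scheme of Darvay et al. (2020). With a fixed step, the decrease of the barrier parameter does not depend on $\psi$. We therefore allow every predictor step that ends in the neighborhood of the next corrector. Let $K_{\rm id}$ be the iteration count for $\psi(t)=t$ with the longest such steps. For the three functions above and $0<\tau\le1/4$ we prove the following, with an absolute constant $C$.

1. On every LO problem, however the functions and step lengths are selected, the number of iterations satisfies
$$K\ \ge\ K_{\rm id}-\frac{\tau}{12}V-C(\tau^2K_{\rm id}+L+1).$$
Here $V$ is the total variation, along the central path, of the skewness of the product of the scaled predictor directions. Moreover, $\tau V\le C(\tau^{3/2}K_{\rm id}+L)$.
2. A rule that switches between $\sqrt t$ and $t-\sqrt t$ attains this bound up to the error term. It costs $O(n)$ extra operations per iteration.
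3. If the function is never changed, the term containing $V$ can be deleted.
4. The exponents $2$ and $3/2$ cannot be increased.

One would expect an effect of order $\tau$, because changing $\psi$ moves both the corrected point and the boundary of the neighborhood by order $\tau^2$. We show that these two effects cancel. For a fixed function, the next term is an exact differential and cancels over the run as well.

The results have three restrictions. We do not compute $C$, so the estimates are most informative for small $\tau$, while at $\tau=1/4$ we only obtain a comparison up to a constant factor. They are informative only when $K_{\rm id}$ is large compared with $L+1$. Finally, they concern one full corrector step per iteration, and do not cover the damped implementation tested by Darvay et al. (2020).

Section 2 collects the properties of AETs and of the central path that we need. Section 3 describes the algorithm, and Sect. 4 analyses one iteration. The main theorems are proved in Sect. 5, and the examples are given in Sect. 6. Section 7 lists open questions.

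## 2 Preliminaries

We consider the pair
$$(P)\ \ \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\ \ \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has full row rank and both problems are strictly feasible. Operations on vectors are componentwise, $e$ is the all-one vector, and $\|\cdot\|$ is the Euclidean or the operator norm.

A *triple* $(x,s,\mu)$ consists of a strictly feasible $x$, a strictly feasible slack $s$ and a number $\mu>0$. Put $v=\sqrt{xs/\mu}$. Let $P$ be the orthogonal projection onto the kernel of $A\operatorname{diag}(x/v)$, and set
$$Q=I-P,\qquad R=P-Q,\qquad z=v^2-e,\qquad w=(Pv)(Qv).$$
The scaled Newton system with right-hand side $p$ has the solution $d_x=Pp$, $d_s=Qp$. The unscaled directions are $\Delta x=xd_x/v$ and $\Delta s=sd_s/v$. A full step at fixed $\mu$ gives
$$z^+=z+vp+(Pp)(Qp).\tag{1}$$

An *AET function* is a $C^3$ function $\psi$ with $\psi'>0$ on an open interval $D_\psi\subseteq(0,\infty)$ containing $1$. Define
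$$f_\psi(t)=\frac{\psi(1)-\psi(t)}{\sqrt t\,\psi'(t)},\qquad \kappa_\psi=\frac{\psi''(1)}{\psi'(1)}.$$
The *$\psi$-corrector* is the full step with $p=f_\psi(v^2)$, and its proximity measure is $\delta_\psi=\|p\|/2$. The neighborhood $\mathcal N_\psi(\tau)$ consists of the triples with $v^2\in D_\psi^n$ and $\delta_\psi\le\tau$. We write $\Psi_0$ for the following family.

| $\psi(t)$ | $D_\psi$ | $p$ | $\kappa_\psi$ |
|---|---|---|---|
| $\sqrt t$ | $(0,\infty)$ | $2(e-v)$ | $-1/2$ |
| $t$ | $(0,\infty)$ | $v^{-1}-v$ | $0$ |
| $t-\sqrt t$ | $(1/4,\infty)$ | $2(v-v^2)/(2v-e)$ | $1/2$ |

More generally, fix a finite family $\Psi$ of AET functions that contains the identity, and a number $\bar\tau>0$, such that:

**(A1)** For each $\psi\in\Psi$, the set $\{t\in D_\psi:|f_\psi(t)|\le2\bar\tau\}$ is compact.

**(A2)** On every problem, for all $\psi,\varphi\in\Psi$ and $\tau\le\bar\tau$, the $\psi$-corrector maps $\mathcal N_\psi(\tau)$ into $\mathcal N_\varphi(\tau/2)$.

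Throughout, $0<\tau\le\bar\tau$. Unless stated otherwise, the constants denoted by $C$ or implicit in $O(\cdot)$ depend only on $\Psi$ and $\bar\tau$. They may change from line to line. Vector errors are measured in the Euclidean norm.

On the compact set in (A1), the function $f_\psi$ is Lipschitz and $f_\psi(t)/(1-t)$ lies between two positive constants. Hence $1/C\le v_i\le C$ and $\|z\|\le C\tau$ in $\mathcal N_\psi(\tau)$. Taylor's formula and (1) give, in this neighborhood,
$$p=-z+\frac{\kappa_\psi+1}{2}z^2+O(\tau^3),\qquad z^+=\frac{\kappa_\psi}{2}z^2+(Pz)(Qz)+O(\tau^3).\tag{2}$$
In particular, every finite family satisfies (A1) and (A2) if its domains are restricted to a short interval around $1$ and $\bar\tau$ is small.

**Lemma 1** *The family $\Psi_0$ satisfies (A1) and (A2) with $\bar\tau=1/4$.*

*Proof* Each $f_\psi$ is strictly decreasing, and its limits at the ends of $D_\psi$ exceed $1/2$ in absolute value. This gives (A1).

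Put $a=p/2$ and $\tilde a=Rp/2$, so that $\|a\|=\|\tilde a\|\le\tau$. In the order of the table, $v+a$ equals $e$, $(v+v^{-1})/2$ and $v^2/(2v-e)$. In each case $v+a\ge e$ and $(v+a)^2-e\le2a^2$. The vectors $v+d_x$ and $v+d_s$ equal $v+a\pm\tilde a$, so they are positive. Furthermore, $z^+=(v+a)^2-e-\tilde a^2$ satisfies $\|z^+\|\le3\tau^2$ and $z^+\ge-e/16$.

For $t\ge15/16$, all three functions satisfy $|f_\varphi(t)|\le1.1|t-1|$. Thus $\delta_\varphi\le1.65\tau^2\le\tau/2$ after the step. □

We use the standard fact that each positive vector equals $xs$ for exactly one strictly feasible pair (Roos et al. 1997, Part III). This pair depends smoothly on the vector, by the implicit function theorem.

Fix $\mu^0>0$ and put $\lambda=\log(\mu^0/\mu)$ and $u=\frac12\log(x/s)$. Along a smooth curve of triples, the vectors $v\dot x/x$ and $v\dot s/s$ lie in the ranges of $P$ and $Q$, respectively. Their sum is $2\dot v-\dot\lambda v$. Therefore
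$$\frac{v\dot x}{x}=P(2\dot v-\dot\lambda v),\qquad \frac{v\dot s}{s}=Q(2\dot v-\dot\lambda v),\qquad v\dot u=R\Big(\dot v-\frac{\dot\lambda}{2}v\Big).\tag{3}$$
The range of $P$ is $\exp(-u)\ker A$. With $U=\operatorname{diag}(\dot u)$, this gives $\dot PP=-QUP$, and hence
$$\dot P=-QUP-PUQ.\tag{4}$$
We also use the scalar inequality
$$\max\{|a|,|\tilde a|\}\le|a+\tilde a|+|a\tilde a|^{1/2}.\tag{5}$$

**Lemma 2** *Let a triple satisfy $1/C\le v_i\le C$ and $\|z\|\le C$. Let $P^c$ and $w^c$ belong to the central triple with the same $\mu$. Then*
$$\|P-P^c\|=O(\|z\|),\qquad \|w-w^c\|=O\big(\|z\|(1+\min\{\|w\|,\|w^c\|\})\big).$$

*Proof* Keep $\mu$ fixed and move $v$ linearly to $e$ in unit time. Then $\|\dot v\|\le\|z\|$, where $z$ denotes the initial deviation. By (3) and (4), both $\|\dot u\|$ and $\|\dot P\|$ are $O(\|z\|)$. This proves the first estimate.

By (5), the entries of $Pv$ and $Qv$ are $O(\sqrt{1+\|w\|})$. The derivative of $Pv$ is $P\dot v-Q(\dot u\,Pv)-P(\dot u\,Qv)$. Its norm is therefore $O(\|z\|\sqrt{1+\|w\|})$, and the same holds for $Qv=v-Pv$. Hence $\|\dot w\|=O(\|z\|(1+\|w\|))$. By Gronwall's inequality, $1+\|w\|$ changes by a bounded factor along the curve. Integration gives the second estimate. □

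Now restrict all quantities to the central path, with $0\le\lambda\le L$, and put $g=Re$ and $G=\operatorname{diag}(g)$. There $g^2=e-4w$ and $\dot u=-g/2$, so (4) gives
$$\dot R=\tfrac12(G-RGR),\qquad \dot g=2Rw,\qquad \dot w=-g\,(Rw).\tag{6}$$
Differential equations for this projection go back to Sonnevend et al. (1991). Their curvature integral is $\mathcal I=\sigma(L)$, where
$$r=\|w\|^{1/2},\qquad \sigma(\lambda)=\int_0^\lambda r.$$
By the last equation in (6), $w$ vanishes either everywhere or nowhere on the path. In the second case we define
$$\omega=\frac{w}{\|w\|},\qquad S=\sum_i\omega_i^3,\qquad V=\int_0^L|\dot S|\,d\lambda .$$
In the first case we put $S=V=0$. Note that $|S|\le1$. Since $e^Tw=0$, we call $S$ the *skewness* of $w$.

From (6) and $\|g\|_\infty\le1+2r$ we obtain
$$|\dot r|\le(\tfrac12+r)r,\qquad |\dot S|\le3+6r,\qquad V\le3L+6\mathcal I.\tag{7}$$

Suppose that $w\neq0$. We then use $\sigma$ as a parameter, denote $d/d\sigma$ by a prime, and put $J=\{\sigma\in[0,\mathcal I]:r\ge1\}$. A smooth function of $\sigma$ is called *regular* if it depends only on the problem and $\mu^0$, and if it and each of its derivatives are bounded on $J$ by absolute constants.

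**Lemma 3** *The functions $\omega$, $R$, $S$ and $\chi=-2(\log r)'$ are regular.*

*Proof* Put $\eta=g/r$ and $H=\operatorname{diag}(\eta)$. By (6), $\chi=\omega^THR\omega$ and
$$\omega'=-HR\omega+\chi\omega,\qquad \eta'=2R\omega+\tfrac12\chi\eta,\qquad R'=\tfrac12(H-RHR).$$
Measure $\omega$ in the Euclidean norm, $\eta$ in the maximum norm and $R$ in the operator norm. On $J$ these norms are at most $1$, $3$ and $1$. The right-hand sides are sums of multilinear expressions whose norms are bounded independently of $n$. Repeated differentiation therefore bounds all derivatives. Finally, $S=\omega^T\omega^2$. □

## 3 Corrector–predictor algorithm

The predictor of Darvay et al. (2020) has the right-hand side $-2v$. A step of length $\theta$ multiplies $\mu$ by $1-2\theta$. Writing $1-2\theta=\exp(-\ell)$, we find that the step changes $z$ to
$$z+\frac{4\theta^2}{1-2\theta}\,w=z+\gamma(\ell)w,\qquad \gamma(\ell)=4\sinh^2(\ell/2).\tag{8}$$
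Here $w=d_x^pd_s^p/4$, where $d_x^p$ and $d_s^p$ are the scaled predictor directions.

---

**Input:** $0<\mu^f<\mu^0$; $\tau$; a function $\psi_0\in\Psi$; a triple $(x^0,s^0,\mu^0)\in\mathcal N_{\psi_0}(\tau)$.

**for** $k=0,1,\dots$, **while** $\mu>\mu^f$ **do**

1. Apply the $\psi_k$-corrector.
2. Compute the predictor direction and select $\psi_{k+1}\in\Psi$.
3. Take a predictor step, with $0<\theta<1/2$, that ends in $\mathcal N_{\psi_{k+1}}(\tau)$ at some $\mu\ge\mu^f$.

---

**Fig. 1** The algorithm with variable function and step length

For accuracy $\varepsilon$ one takes $\mu^f=\varepsilon/n$. We put $L=\log(\mu^0/\mu^f)$.

A *run* is a terminating execution of this algorithm, and $K$ is its number of iterations. The choices may use complete knowledge of the problem. A run is *greedy* if it always takes the largest permitted $\theta$. This value exists by (A1) and (A2), and Lemma 4 shows that greedy executions terminate. We let $K_{\rm id}$ be the length of any one greedy run that uses only the identity. Runs being compared share the problem, $\mu^0$, $\mu^f$ and $\tau$, but need not share the starting point.

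Let $\kappa^-$ and $\kappa^+$ be the least and the greatest value of $\kappa_\psi$ on $\Psi$.

**Skewness rule.** Take greedy steps. Let $\hat S_k$ be the skewness of $d_x^pd_s^p$ in iteration $k$, with $\hat S_k=0$ if this vector vanishes. For $k\ge1$, select a function $\psi_{k+1}$ with value $\kappa^-$ if $\hat S_k\ge\hat S_{k-1}$, and one with value $\kappa^+$ otherwise. The functions $\psi_0$ and $\psi_1$ are arbitrary.

For $\Psi_0$, the rule uses $\sqrt t$ while the skewness rises and $t-\sqrt t$ while it falls.

## 4 Analysis of the algorithm

Put $h=\sqrt{2\tau}$ and $\kappa_k=\kappa_{\psi_k}$. Iteration $k$ starts at $\lambda_k$ with deviation $z_k$, and its corrector has the right-hand side $p_k$. We define $z_K$ and $p_K$ in the same way at the final point. The vectors $z_k^+$ and $w_k^+$ belong to the corrected triple. In contrast, $\sigma_k,r_k,\omega_k,S_k,P_k,Q_k$ denote values *on the central path* at $\lambda_k$. Let
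$$\ell_k=\lambda_{k+1}-\lambda_k,\qquad \Delta_k=\sigma_{k+1}-\sigma_k,\qquad \zeta_k=1-\|p_{k+1}\|/h^2\in[0,1].$$
Thus $\zeta_k$ is the unused fraction of the radius. In a greedy run, $\zeta_k=0$ for $k\le K-2$.

### 4.1 The predictor step

We begin with estimates up to constant factors.

**Lemma 4** *There is a constant $\ell_*\in(0,1]$ such that the following hold.*

(a) *On $[\lambda_k,\lambda_{k+1}]$ we have $r\le Ch/\min\{\ell_k,1\}$. In particular, $\Delta_k\le Ch(1+\ell_k)$.*

(b) *If $\zeta_k\le1/4$ and $\ell_k\le\ell_*$, then $r\ge h/(C\ell_k)$ on this interval.*

(c) *Every run satisfies $\mathcal I\le Ch(K+L)$. Every greedy execution terminates, with $K\le C(\mathcal I/h+L+1)$.*

*Proof* By (8), $z$ moves along a line segment during the predictor step. Thus $\|z\|\le C\tau$ and $1/C\le v_i\le C$ throughout the step, and $\gamma(\ell_k)\|w_k^+\|\le C\tau$.

(a) Put $j=\min\{\ell_k,1\}$ and parametrize the step by $\lambda$. We have $\gamma(\ell_k)\ge j^2$ and $2\sinh\ell_k\le3\gamma(\ell_k)/j$. Since $2v\dot v=2\sinh(\lambda-\lambda_k)\,w_k^+$, it follows that
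$$\|w_k^+\|\le C\tau/j^2,\qquad \|\dot v\|\le C\tau/j.$$
The vectors $a=v\dot x/x$ and $\tilde a=v\dot s/s$ have sum $2\dot v-v$. Their product is $\dot x\dot s/\mu=\exp(\lambda_k-\lambda)w_k^+$. By (5), their entries are $O(1/j)$. By (3), the vector $w$ at the current point of the step equals
$$(2P\dot v-a)(2Q\dot v-\tilde a).$$
Its norm is therefore $O(\tau/j^2)$. Lemma 2 transfers this bound to the central path.

(b) During the step, $\delta_{\psi_{k+1}}$ rises from at most $\tau/2$ to at least $3\tau/4$. Since $f_{\psi_{k+1}}$ is Lipschitz, $\gamma(\ell_k)\|w_k^+\|\ge\tau/C$. As $\gamma(\ell_k)\le2\ell_k^2$, this gives $\|w_k^+\|\ge\tau/(C\ell_k^2)$.

On the other hand, Lemma 2 gives $\|w_k^+\|\le C(r_k^2+\tau)$. If $\ell_*$ is small enough, we conclude that $r_k\ge h/(C\ell_k)$. By (7), the derivative of $1/r$ is at most $1+1/(2r)$. Hence $1/r\le2(1/r_k+\ell_k)\le C\ell_k/h$ on the interval.

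(c) Summing (a) gives the first claim. By (b), each nonfinal greedy iteration has $\ell_k>\ell_*$ or $\Delta_k\ge h/C$. This gives the second claim. □

In the rest of Sect. 4 we assume that $w\ne0$ on the central path and that $\tau\le\tau_0$, where $\tau_0>0$ is a sufficiently small constant.

**Lemma 5** *Every iteration satisfies*
$$\Delta_k/h=\sqrt{1-\zeta_k}+O(h+\ell_k).\tag{9}$$
*If $\ell_k\le1$, then $\beta_k:=\gamma(\ell_k)r_k^2$ satisfies*
$$z_{k+1}=z_k^++\beta_k\omega_k+O(h^6+h^4\ell_k^2),\qquad \beta_k=h^2(1-\zeta_k)+O(h^4).\tag{10}$$

*Proof* For $\ell_k>1$, (9) follows from Lemma 4(a). Let $\ell_k\le1$. By (2), $z_k^+=O(h^4)$. Lemma 2 therefore gives
$$\gamma(\ell_k)\|w_k^+-r_k^2\omega_k\|\le Ch^4\gamma(\ell_k)(1+\|w_k^+\|)\le Ch^4(\ell_k^2+h^2).$$
With (8), this is the first relation in (10). The second follows by taking norms, because $p_{k+1}=-z_{k+1}+O(h^4)$.

Next, $r_k\ell_k=\sqrt{\beta_k}\,(1+O(\ell_k^2))$. By (7) and Lemma 4(a), during the step
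$$|\log(r/r_k)|\le\ell_k/2+\Delta_k=O(\ell_k+h).$$
Thus $\Delta_k=r_k\ell_k(1+O(\ell_k+h))$, which proves (9). □

For $1\le k\le K-1$ put
$$\mathcal E_k=h^4+\ell_{k-1}+\ell_k+h(\zeta_{k-1}+\zeta_k).$$
We call $k$ *good* if $\zeta_{k-1},\zeta_k\le1/4$ and $[\sigma_{k-1},\sigma_{k+1}]\subseteq J$. Parts (a) and (b) of Lemma 4 give, respectively,
$$\ell_{k-1},\ell_k=O(h)\quad\text{if $k$ is good},\qquad h=O(\mathcal E_k)\quad\text{if $k$ is not good}.\tag{11}$$

### 4.2 The corrector step

We now determine how the residual of the corrector affects the next predictor step. The AET functions enter only through
$$F_k=\kappa_{k+1}S_k-\kappa_kS_{k-1}-\tfrac13\kappa_k(S_k-S_{k-1}).\tag{12}$$

**Lemma 6** *There are regular functions $a_1=-\chi/4$, $a_2$ and $a_3$ such that, for every good $k$,*
$$\frac{\Delta_k}{h}=\sqrt{1-\zeta_k}+ha_1+h^2a_2+h^3a_3+\frac{h^2}{4}(1+2ha_1)F_k+O(\mathcal E_k),$$
*where the functions are evaluated at $\sigma_k$.*

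*Proof* Put $\zeta=\zeta_{k-1}+\zeta_k$. By (10) and (11),
$$z_{j+1}=h^2\omega_j+O(h^4+h^2\zeta),\qquad j=k-1,k.$$
By Lemma 2, the projection used by the $k$th corrector is $P_k+O(h^2)$. Therefore (2) and (10) give
$$z_k^+=h^4\Big[\frac{\kappa_k}{2}\omega_{k-1}^2+(P_k\omega_{k-1})(Q_k\omega_{k-1})\Big]+O(h^6+h^4\zeta),$$
$$-p_{k+1}=\beta_k\omega_k+z_k^+-\frac{\kappa_{k+1}+1}{2}h^4\omega_k^2+O(h^6+h^4\zeta).$$
Since $\beta_k\ge h^2/2$, every vector $\xi=O(h^4)$ satisfies $\|\beta_k\omega_k+\xi\|=\beta_k+\omega_k^T\xi+O(h^6)$. Using $\|p_{k+1}\|=h^2(1-\zeta_k)$, we obtain
$$\frac{\beta_k}{h^2}=1-\zeta_k+\frac{h^2}{2}\big(\kappa_{k+1}S_k-\kappa_k\,\omega_k^T\omega_{k-1}^2\big)+h^2B+O(h^4+h^2\zeta),\tag{13}$$
where $B=\frac12S_k-\omega_k^T\big((P_k\omega_{k-1})(Q_k\omega_{k-1})\big)$.

By (9) and Lemma 3, $\omega_{k-1}=\omega_k-h\omega'(\sigma_k)+O(h^2+h\zeta)$. Hence $B=B_0(\sigma_k)+hB_1(\sigma_k)+O(h^2+h\zeta)$, with the regular functions
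$$B_0=\tfrac12S-\omega^T\big((P\omega)(Q\omega)\big),\qquad B_1=\omega^T\big((P\omega')(Q\omega)+(P\omega)(Q\omega')\big).$$
Expanding the cubes in $S_k$ gives
$$S_k-S_{k-1}=3\big(\omega_k^T\omega_{k-1}^2-S_{k-1}\big)+O(h^2).$$
The parenthesis in (13) is therefore $F_k+O(h^2)$. Taking square roots, we find that $Y=r_k\ell_k=\sqrt{\beta_k}\,(1+O(\ell_k^2))$ satisfies
$$\frac Yh=\sqrt{1-\zeta_k}+\frac{h^2}{4}F_k+\frac{h^2}{2}B_0+\frac{h^3}{2}B_1+O(\mathcal E_k).\tag{14}$$

It remains to pass from $Y$ to $\Delta_k$. We have $Y=\int_{\sigma_k}^{\sigma_{k+1}}(r_k/r)\,d\sigma$ and $(1/r)'=\chi/(2r)$. Taylor's formula gives
$$Y=\Delta_k+\frac\chi4\Delta_k^2+c_2\Delta_k^3+c_3\Delta_k^4+O(h^5),$$
where $c_2$ and $c_3$ are fixed polynomials in $\chi$ and its derivatives at $\sigma_k$. Inverting this expansion gives
$$\Delta_k=Y+a_1Y^2+\tilde c_2Y^3+\tilde c_3Y^4+O(h^5),$$
again with regular coefficients. Divide by $h$ and insert (14). In the nonlinear terms, replacing $\sqrt{1-\zeta_k}$ by $1$ costs $O(h\zeta)$. This proves the lemma with $a_2=\tilde c_2+B_0/2$ and $a_3=\tilde c_3+B_1/2+a_1B_0$. □

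### 4.3 The effect of a main iteration

We next construct a density on the central path that counts iterations and is common to all runs. The construction follows the idea of modified equations for numerical integrators (Hairer et al. 2006, Chap. IX).

**Lemma 7** *There is a function $\Omega=1+O(h)$ on $[0,\mathcal I]$, independent of the run, with the following property. For every run there are numbers $T_k=O(h^2)$ such that, for $1\le k\le K-1$,*
$$\frac1h\int_{\sigma_k}^{\sigma_{k+1}}\Omega\,d\sigma=\sqrt{1-\zeta_k}-\frac\tau6\kappa_k(S_k-S_{k-1})+T_{k+1}-T_k+O(\mathcal E_k).\tag{15}$$
*Moreover, $\Omega=1$ outside $J$ and $\Omega=1-\frac h2(\log r)'+O(h^2)$ on $J$.*

*Proof* Let $M=1+ha_1+h^2a_2+h^3a_3$. On $J$ we take $\Omega=1+h\Omega_1+h^2\Omega_2+h^3\Omega_3$ and require that
$$\sum_{i=0}^3\frac{h^iM^{i+1}}{(i+1)!}\,\Omega^{(i)}=1+O(h^4).\tag{16}$$
For $j=1,2,3$, the coefficient of $h^j$ on the left is $\Omega_j$ plus a polynomial in $a_1,a_2,a_3$, the functions $\Omega_i$ with $i<j$, and their derivatives. Setting these coefficients to zero defines regular functions $\Omega_1=-a_1$, $\Omega_2$ and $\Omega_3$.

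Outside $J$ we put $\Omega=1$ and redefine $a_1$ to be $0$. Set
$$T_k=\frac{h^2}{4}\big(1+ha_1(\sigma_k)\big)\kappa_kS_{k-1}.$$

If $k$ is not good, then (9) shows that both sides of (15) equal $\sqrt{1-\zeta_k}+O(h+\ell_k)$, apart from the term $O(\mathcal E_k)$. The claim then follows from (11).

Let $k$ be good. The left side of (15) equals
$$\frac1h\sum_{i=0}^3\Omega^{(i)}(\sigma_k)\frac{\Delta_k^{i+1}}{(i+1)!}+O(h^4).$$
Insert Lemma 6. Since $\Omega^{(i)}=O(h)$ for $i\ge1$, we may replace $\Delta_k$ by $hM$ in those terms at a cost of $O(\mathcal E_k)$. Using (16) and $\Omega=1-ha_1+O(h^2)$, we obtain
$$\sqrt{1-\zeta_k}+\frac{h^2}{4}\big(1+ha_1(\sigma_k)\big)F_k+O(\mathcal E_k).$$
Both $a_1(\sigma_{k+1})-a_1(\sigma_k)$ and $S_k-S_{k-1}$ are $O(h)$. By (12), the middle term is therefore
$$T_{k+1}-T_k-\frac{h^2}{12}\kappa_k(S_k-S_{k-1})+O(h^4).$$
Since $h^2/12=\tau/6$, this proves (15). □

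## 5 Iteration bounds

Put
$$\mathcal E=\tau^2K_{\rm id}+L+1.$$
The first theorem gives the length of every greedy run.

**Theorem 1** *Assume (A1) and (A2), and let $0<\tau\le\bar\tau$. On every strictly feasible primal–dual pair, every greedy run satisfies*
$$K=K_{\rm id}+\frac\tau6\sum_{k=1}^K\kappa_k(S_k-S_{k-1})+O(\mathcal E)\tag{17}$$
*and*
$$K=(1+O(\tau))\frac{\mathcal I}{\sqrt{2\tau}}+O(L+\log n+1).\tag{18}$$
*In particular, $|K-K_{\rm id}|\le C\mathcal E$ for a greedy run that uses a single function.*

*Proof* Write $Z$ for the sum in (17). By Lemma 4(c) and (7), the quantities $K$, $V$ and $Z$ are all $O(K_{\rm id}+L+1)$. If $\tau>\tau_0$, both formulas follow from this and Lemma 4(c) by enlarging the constants. If $w\equiv0$, they hold because $K$ and $K_{\rm id}$ are $O(L+1)$.

In the remaining case, put $\Phi=h^{-1}\int_0^{\mathcal I}\Omega\,d\sigma$. Sum (15), and estimate iteration $0$ by Lemma 4(a). For *every* run, greedy or not, we get
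$$\Phi=\sum_{k=0}^{K-1}\sqrt{1-\zeta_k}-\frac\tau6Z+O\Big(\tau^2K+L+1+h\sum_k\zeta_k\Big).\tag{19}$$
For a greedy run this reads $\Phi=K-\tau Z/6+O(\mathcal E)$. For the identity $Z=0$, so
$$\Phi=K_{\rm id}+O(\mathcal E).\tag{20}$$
Subtraction gives (17). If $\kappa_k$ is constant, the sum $Z$ telescopes and is $O(1)$.

By the last statement of Lemma 7,
$$\Phi=\frac{\mathcal I}{h}-\frac12\Big[\max\{\log r,0\}\Big]_{\sigma=0}^{\sigma=\mathcal I}+O(h\mathcal I).$$
The middle term is $O(\log n)$, because $r^2\le\|Pe\|\|Qe\|\le n$. By (7) and Lemma 4(c), both $\tau Z$ and $\mathcal E$ are $O(h\mathcal I+L+1)$. This proves (18). □

Our main result covers arbitrary step lengths as well.

**Theorem 2** *Assume (A1) and (A2), and let $0<\tau\le\bar\tau$. On every strictly feasible primal–dual pair the following hold.*

(i) *Every run satisfies*
$$K\ge K_{\rm id}-\frac{\kappa^+-\kappa^-}{12}\,\tau V-C\mathcal E.$$
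*Consequently, $K\ge(1-C\tau^{3/2})K_{\rm id}-C(L+1)$.*

(ii) *Every run that uses a single function satisfies $K\ge(1-C\tau^2)K_{\rm id}-C(L+1)$.*

(iii) *The skewness rule satisfies*
$$K=K_{\rm id}-\frac{\kappa^+-\kappa^-}{12}\,\tau V+O(\mathcal E).$$

*Proof* As in Theorem 1, we may assume that $\tau\le\tau_0$ and $w\ne0$. For (i) and (ii) we may also assume that $K\le K_{\rm id}$.

In (19), use $\sqrt{1-\zeta_k}\le1-\zeta_k/2$. If $\tau_0$ is small, the term $-\frac12\sum\zeta_k$ absorbs $O(h\sum\zeta_k)$. Together with (20), this gives
$$K\ge K_{\rm id}+\frac\tau6Z-C\mathcal E.$$
For a single function $Z=O(1)$, which proves (ii).

In general, put $\bar\kappa=(\kappa^++\kappa^-)/2$. Then
$$Z=\sum_{k=0}^{K-1}(\kappa_{k+1}-\bar\kappa)(S_{k+1}-S_k)+O(1)\ \ge\ -\frac{\kappa^+-\kappa^-}{2}V-O(1).\tag{21}$$
This proves the first bound in (i). The second follows because $V\le C(hK_{\rm id}+L)$, by (7) and Lemma 4(c).

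For (iii), let $V_k$ be the variation of $S$ during iteration $k$. For $k\ge1$, put $\epsilon_k=1$ if $\hat S_k\ge\hat S_{k-1}$ and $\epsilon_k=-1$ otherwise. The rule gives $\kappa_{k+1}-\bar\kappa=-\epsilon_k(\kappa^+-\kappa^-)/2$.

Let $k\le K-2$ be good. By Lemma 2, $\hat S_j=S_j+O(h^4)$ for $j=k-1,k$. By (9) and Lemma 3,
$$\hat S_k-\hat S_{k-1}=hS'(\sigma_k)+O(h^2).$$
Hence $\epsilon_kS'=|S'|+O(h)$ on $[\sigma_k,\sigma_{k+1}]$. Integration gives $\epsilon_k(S_{k+1}-S_k)=V_k+O(h^2)$.

For every other $k$ we use $|S_{k+1}-S_k|\le V_k=O(h+\ell_k)$, which follows from (7) and Lemma 4(a). By (11), these indices contribute $O(\tau^2K+L+1)$ in total. The equality in (21) now yields
$$Z=-\frac{\kappa^+-\kappa^-}{2}V+O(\tau K+L+1).$$
Substitution into (17) completes the proof. □

## 6 Examples

In this section $\Psi=\Psi_0$. For a large integer $q$ and a scalar $b>0$, consider
$$\min\Big\{\sum_{j=1}^{q^2}x_j\ :\ qx_0+\sum_{j=1}^{q^2}x_j=bq^2,\ \ x\ge0\Big\}.\tag{22}$$
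Subscripts on vectors now denote coordinates. Call a triple *symmetric* if its coordinates $1,\dots,q^2$ coincide, and denote their common values by a bar. Central triples are symmetric, and both kinds of steps preserve symmetry. Feasibility gives
$$\bar x=b-x_0/q,\qquad \bar s=1+s_0/q.$$
For the right-hand side $-v$, the Newton system gives $\Delta x_0/x_0=\xi$ and $\Delta s_0/s_0=-1-\xi$, where $\xi$ is as follows. Since $e^Tw=0$, we obtain
$$\xi=\frac{q}{s_0+x_0\bar s/\bar x},\qquad w_0=-v_0^2\,\xi(1+\xi)<0,\qquad \bar w=-w_0/q^2.\tag{23}$$

### 6.1 A fixed function

Let $v_\psi<1$ be the solution of $f_\psi(v_\psi^2)=2\tau$, and define
$$\alpha_\psi=\sqrt{\frac{2\tau}{v_\psi+2\tau}},\qquad \Lambda_\psi=\frac1{\log(1+\alpha_\psi)}-\frac1{\log(1-\alpha_\psi)}.$$

| $\psi(t)$ | $v_\psi$ | $\Lambda_\psi$ at $\tau=1/4$, rounded |
|---|---|---|
| $\sqrt t$ | $1-\tau$ | 3.040 |
| $t$ | $\sqrt{1+\tau^2}-\tau$ | 3.080 |
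| $t-\sqrt t$ | $\frac12+\sqrt{\frac14+\tau^2}-\tau$ | 3.117 |

**Theorem 3** *Fix $0<\tau\le1/4$ and $\psi\in\Psi_0$. Consider (22) with $b=1$, $n=q^2+1$, $\mu^0=2$ and $\mu^f=1/2$. The greedy run that uses only $\psi$ and starts on the central path has length*
$$K=\tfrac12\Lambda_\psi\log n+O(\log\log n),$$
*where the constant may depend on $\tau$. Moreover, $\Lambda_{\sqrt t}<\Lambda_t<\Lambda_{t-\sqrt t}$, and*
$$\Lambda_\psi/\Lambda_t=1+\tfrac12\kappa_\psi\tau^2+O(\tau^3)\qquad(\tau\to0).$$

*Proof* Until the last paragraph, constants may depend on $\tau$. We write $\asymp$ for equality up to positive constant factors.

In the neighborhood, $\bar z=O(1/q)$. The entries of $(Pp)(Qp)$ sum to zero, so their common value on the coordinates $1,\dots,q^2$ is $O(q^{-2})$. By (1), $\bar z=O(q^{-2})$ after each corrector. By (8) and (23), the same holds after each predictor.

At the end of a nonfinal predictor step we therefore have $|f_\psi(v_0^2)|=2\tau+O(q^{-2})$. At its beginning $|f_\psi(v_0^2)|\le\tau$, and $v_0$ decreases during the step. Since $f_\psi$ is decreasing, the step ends with
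$$v_0=v_\psi+O(q^{-2}).\tag{24}$$

Put $X=q(\mu-1)$, which decreases from $q$ to $-q/2$. From $\bar x\bar s=\mu(1+\bar z)$ we get $X=s_0-x_0+O(1/q)$. Since $x_0s_0\asymp1$, it follows that
$$x_0+s_0=|X|+O(1),\qquad x_0+s_0\asymp1+|X|,\qquad \bar x\asymp\bar s\asymp1.$$
In particular, $\xi\asymp q/(1+|X|)$, so $\xi$ is bounded below by a positive constant.

A nonfinal predictor step lowers $v_0^2$ by the amount
$$\frac{4\theta^2}{1-2\theta}(v_0^+)^2\,\xi(1+\xi)\asymp1.\tag{25}$$
As $1-2\theta\ge1/4$, this gives $2\theta\xi\asymp1$. Hence the step lowers $X$ by
$$2\theta q\mu=(2\theta\xi)\,\mu\,(s_0+x_0\bar s/\bar x)\asymp1+|X|.\tag{26}$$
Let $\Gamma=\log q$. By (26), only $O(\log\Gamma)$ iterations start with $|X|\le\Gamma$ or $|X|\ge q/\Gamma$.

Consider any other nonfinal iteration. Before and after its corrector, $\mu$, $\bar x$ and $\bar s$ equal $1+O(1/\Gamma)$. One of the ratios $x_0/s_0$ and $s_0/x_0$ is $O(\Gamma^{-2})$, and
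$$Q_{00}=\frac{x_0/s_0}{x_0/s_0+\bar x/\bar s}.$$
Thus $|(Pp)_0(Qp)_0|\le\sqrt{P_{00}Q_{00}}\,\|p\|^2=O(1/\Gamma)$. By (1) and (24),
$$(v_0^+)^2=v_\psi(v_\psi+2\tau)+O(1/\Gamma).$$
Both $1/\xi$ and $\theta$ are $O(1/\Gamma)$. So (24) and (25) give $2\theta\xi=\alpha_\psi+O(1/\Gamma)$.

By (26), the iteration multiplies $|X|$ by $1-\alpha_\psi+O(1/\Gamma)$ if $X>0$, and by $1+\alpha_\psi+O(1/\Gamma)$ if $X<0$. On each side, $\log|X|$ traverses an interval of length $\log q-2\log\Gamma$. This proves the formula for $K$.

The number $\Lambda_\psi$ is increasing in $v_\psi$, which gives the ordering. Finally, $v_\psi=1-\tau+(\kappa_\psi+\frac12)\tau^2+O(\tau^4)$, and $\alpha_\psi\Lambda_\psi/2$ is an analytic function of $\alpha_\psi^2$ with value $1$ at $0$. The expansion follows. □

Here $L=\log4$, while $K\to\infty$. Thus the exponent $2$ in Theorems 1 and 2(ii) cannot be increased.

*Remark* It is essential that each corrector is paired with its own proximity measure. Suppose that $\tau$ is small and the $\psi$-corrector is used in the neighborhood of the identity. The same proof applies, with $v_t$ in place of $v_\psi$ and $f_\psi(v_t^2)=2\tau+2\kappa_\psi\tau^2+O(\tau^3)$ in place of $2\tau$ in the definition of $\alpha_\psi$. The limiting ratio then becomes $1-\frac12\kappa_\psi\tau+O(\tau^2)$. In that setting $t-\sqrt t$ does gain at first order, because it takes longer corrector steps.

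### 6.2 Switching between functions

**Theorem 4** *There are absolute constants $C,\tau_1>0$ with the following property. For every $\tau\le\tau_1$ and every integer $N\ge\tau^{-2}$, there are an LO problem and values $\mu^0>\mu^f$ with $L\le1$ such that*
$$K'-K\ge\frac{\tau N}{30}\qquad\text{and}\qquad K'\ge\Big(1+\frac{\tau^{3/2}}{C}\Big)K.$$
*Here $K$ is the length of a run of the skewness rule, and $K'$ is the length of any run that uses a single function of $\Psi_0$.*

*Proof* Take the direct sum of $N$ problems (22), with $b_j=1+10j/q$ for $j=1,\dots,N$. Write $\mu=1+X/q$ and let $X$ decrease from $10N$ to $10$. We fix $N$ and let $q\to\infty$.

The central path of block $j$ satisfies $x_0s_0=\mu$ and $b_js_0-x_0=X-10j+\mu/q$. By (23), uniformly in $X$,
$$\frac{w_0}{q^2}\to-W_j(X),\qquad W_j(X)=\frac1{4+(X-10j)^2}.$$
The remaining coordinates of $w/q^2$ tend to zero in the Euclidean norm. Hence
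$$\frac rq\to\Big(\sum_jW_j^2\Big)^{1/4}<1,\qquad S\to-\frac{\sum_jW_j^3}{\big(\sum_jW_j^2\big)^{3/2}}.$$

At $X=10j$ we have $W_j=1/4$ and $\sum_{i\ne j}W_i^2\le2\sum_{i\ge1}(10i)^{-4}<0.00022$. So the limit of $|S|$ exceeds $0.99$. At $X=10j+5$, with $j<N$, the two largest $W_i$ are equal. Since $|S|\le\|\omega\|_\infty$, the limit of $|S|$ there is at most $1/\sqrt2<0.71$.

As $|d\lambda|=|dX|/(q\mu)$, every sufficiently large $q$ gives
$$L\le1,\qquad \mathcal I\le10N,\qquad V\ge(N-1)/2.$$
By Lemma 4(c), $K$ and $K_{\rm id}$ are $O(N/\sqrt\tau)$. Therefore $\mathcal E=O(\tau^{3/2}N)$. Parts (ii) and (iii) of Theorem 2 give
$$K'-K\ge\frac{\tau(N-1)}{24}-C\tau^{3/2}N\ge\frac{\tau N}{30}$$
if $\tau_1$ is small. The second inequality follows from $K=O(N/\sqrt\tau)$. □

Since $N$ is arbitrary and $L\le1$, the additive term cannot absorb this saving. Thus the exponent $3/2$ in Theorem 2(i) is sharp.

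## 7 Conclusions and future research

We determined the order of the largest saving that the choice of AET can bring to the CP IPA of Darvay et al. (2020) with variable predictor steps. Up to $O(L+1)$ iterations, the relative saving has the sharp order $\tau^2$ for a fixed function and $\tau^{3/2}$ for automatic selection. Within the error $O(\mathcal E)$, the only relevant feature of a function is $\psi''(1)/\psi'(1)$. Within the same error, the best possible saving on a problem is determined by the variation $V$, and the skewness rule achieves it.

Three questions remain. Explicit constants would show how close the methods must be at $\tau=1/4$, where the counts in Theorem 3 differ by less than 3% in the limit. We do not know how far the additive term $L+1$ can be reduced. It would also be of interest to know whether the cancellation persists for sufficient linear complementarity problems, where the scaled directions are no longer orthogonal.
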